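# Minimum Cuts and the Limits of Multi-Level Link Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the joint embedding model of Yuan and Qu, a hyperlink is more likely when its nodes form a clique of pairwise links. Observed hyperlinks therefore carry information about the realized missing links, beyond the probabilities that an embedding estimates. We bound this information by a minimum cut. Assuming bounded likelihood ratios, which allows dependency of constant strength, we prove that the bound is tight to first order in two regimes. The first is sparse networks, obtained by adding an intercept to the model. Here every sampling design is covered for 3-order hyperlinks, and higher orders need a weak-overlap condition. The second is dense networks with hyperlinks of growing order, under weak-overlap and spreading conditions. In both regimes a maximum flow assigns a load to each missing pair. Up to an exceptional set of vanishing entropy share, pairs with load bounded above one can be predicted almost perfectly, while for pairs with load bounded below one nothing improves on the true embedding. For homogeneous sparse networks with uniformly sampled triples, we obtain sharp sample thresholds and show that positive observation dependency makes complete prediction strictly harder.

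**Key words:** all-or-nothing transition, Brier score, hypergraph, load balancing, lower bound, mutual information.

## 1 Introduction

Many networks record both pairwise links and hyperlinks on the same nodes. Yuan and Qu [1] predict the two from shared latent factors. Their model also has a second kind of dependency: given the factors, the probability of a hyperlink rises by $\rho$ when its nodes form a clique. Their theory concerns the estimation of link probabilities, in terms of $\rho$, the number $C_0$ of observed hyperlinks that overlap in a pair, and the observation dependency $\rho_{obs}$.

Other embedding methods for hypergraphs also aim at latent parameters [2, 3, 4]. When links are conditionally independent, the true probabilities are the best possible prediction [5]. Under clique dependency they are not, because each hyperlink is a noisy test of the realized pairwise links. This paper asks how far prediction can go beyond a perfect embedding, and for which pairs.

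Sharp transitions from no recovery to almost full recovery are known for sparse regression [6], sparse tensor PCA [7] and planted subgraphs [8, 9]. The closest result is that of Lee, Pernice, Rajaraman and Zadik [10], who express the limiting error for a planted subgraph through its decomposition into dense layers. Their signal is a uniformly placed copy of a fixed graph, observed edge by edge. Exact risk formulas for finite-rank tensors [11, 12] allow heterogeneity, but concern fixed order, weak Gaussian observations and convergent parameter profiles. Reconstruction of a hypergraph from its projection [13] runs in the opposite direction to our problem. These results do not cover clique tests of constant strength on an arbitrary design.

We treat the problem as a flow of information. Each hyperlink has a capacity, which it divides among its missing pairs, and each missing pair demands its entropy. The minimum cut limits what any predictor can learn. Our main theorems show that this limit is reached in sparse networks, and in dense networks with large hyperlinks, under the conditions of Section 4. They also identify the pairs that can be predicted. For triples in a sparse network the result is non-asymptotic, and needs no symmetry, randomness or regularity of the design.

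Cut-set bounds and posterior resampling are standard tools, and balanced loads are due to Hajek [14]. The proof for dense networks borrows the idea of describing a large set by a short fingerprint from the container method [15, 16] and its entropic counterpart [17]. The main new step is Lemma S.1, which turns a flow into a lower bound on mutual information.

Section 2 gives the model and notation. Section 3 defines cuts, loads and a predictor. Section 4 states the theorems, and Section 5 derives explicit thresholds. Section 6 discusses what remains open. The proofs are in the Supplementary Materials.

## 2 Background and Notations

There are $N$ nodes and $n=\binom N2$ pairs. Hyperlinks have order $m\ge3$, and each contains $k=\binom m2$ pairs. The letters $a,b$ denote pairs, and $e,f$ denote sets of $m$ nodes.

The pairwise statuses $Y_a\sim\mathrm{Bern}(\theta_a)$ are independent. Put $\Delta_e=\prod_{a\subset e}Y_a$, and $\pi_A=\prod_{a\subset A}\theta_a$ for any node set $A$. Given $Y=(Y_a)$, we take the hyperlink statuses to be independent. Hyperlink $e$ is present with probability

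$$p_{1e}=\theta_e+\rho_e(1-\pi_e)\ \text{ if }\Delta_e=1,\qquad p_{0e}=\theta_e-\rho_e\pi_e\ \text{ if }\Delta_e=0 .$$

These are the only values with marginal probability $\theta_e$ and dependency $\rho_e$. All of $\theta_a,p_{0e},p_{1e}$ lie in $(0,1)$. With the logistic function $\sigma$ and factors $Z_i\in\mathbb R^r$, the latent model is

$$\theta_{ij}=\sigma(\alpha+Z_i^TZ_j),\qquad
\theta_e=\sigma\Big(\sum_{\{i,j\}\subset e}Z_i^TZ_j+\beta\sum_{l=1}^r\Big\{2\prod_{i\in e}Z_{il}^++2\prod_{i\in e}Z_{il}^--\prod_{i\in e}|Z_{il}|\Big\}\Big).\tag{1}$$

The model of [1] is the case $\alpha=0$. We add the intercept to allow sparse networks. Theorems 4.1–4.3 do not require the form (1).

A *design* consists of a set $O$ of observed pairs and a probability $w_e\in[0,1]$ for each $e$. The status of $e$ is observed with probability $w_e$, independently of everything else. Its record $\mathcal Y_e$ is that status if observed, and $-1$ otherwise. Deterministic designs have $w_e\in\{0,1\}$. A random $O$ independent of the links is handled by conditioning. Let $\mathcal M$ be the set of missing pairs, and $\mathcal M_e$ the set of missing pairs inside $e$.

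As in [1], we use the Brier score. Predicting a missing $Y_a$ by $\theta_a$ has risk $\theta_a(1-\theta_a)$. The smallest risk of any predictor, even one that knows all parameters, is

$$v_a=E\operatorname{Var}(Y_a\mid Y_O,\mathcal Y),\qquad\text{and we put}\qquad R_a=\frac{v_a}{\theta_a(1-\theta_a)}\in[0,1].$$

Thus $R_a=1$ means that a perfect embedding cannot be improved, and $R_a=0$ means perfect prediction. Let $L_0=\sum_{\mathcal M}\theta_a(1-\theta_a)$. By the triangle inequality, every estimator with $\sum_{\mathcal M}E(\hat\theta_a-\theta_a)^2=o(L_0)$ has total risk $(1+o(1))L_0$, whatever its rate of convergence.

We write $\mathrm{Ent}$ for entropy, $h$ for binary entropy and $\mathrm{kl}$ for binary relative entropy, all in nats. Set

$$h_a=h(\theta_a),\qquad H=\sum_{a\in\mathcal M}h_a,\qquad \mathcal I=I(Y;\mathcal Y\mid Y_O).$$

The optimal logarithmic loss for jointly predicting the missing links is $H-\mathcal I$. Unless stated otherwise, sums over $a$ run over $\mathcal M$.

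## 3 Methodology

### 3.1 Capacities and Cuts

Define the *capacity* $c_e$ of a hyperlink by

$$D_e=w_e\,\mathrm{kl}(p_{1e}\|p_{0e}),\qquad c_e=\pi_eD_e .$$

Only hyperlinks with $c_e>0$ and $\mathcal M_e\neq\emptyset$ are informative about missing links, and sums and maxima over $e$ or $f$ are restricted to them. The minimum cut is

$$\mathcal I^*=\min_{S\subset\mathcal M}\Big\{\sum_{a\in S}h_a+\sum_{e:\ \mathcal M_e\not\subset S}c_e\Big\}.\tag{2}$$

### 3.2 Allocations and Loads

An *allocation* is an array $\phi_{ea}\ge0$, indexed by $a\in\mathcal M_e$, with $\sum_a\phi_{ea}\le1$ for every $e$. Its *loads* and its *value* are

$$u_a=\frac1{h_a}\sum_{e\supset a}\phi_{ea}c_e,\qquad V(\phi)=\sum_ah_a\min(u_a,1).$$

Bounding $\min(u_a,1)$ by $1$ on $S$ and by $u_a$ off $S$ gives $V(\phi)\le\mathcal I^*$.

A *balanced* allocation [14] minimizes $\sum_ah_au_a^2$ subject to $\sum_a\phi_{ea}=1$ for all $e$. This is a convex quadratic program, and its loads are unique. The first-order condition is

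$$\phi_{ea}>0\quad\Longrightarrow\quad u_a=\min_{b\in\mathcal M_e}u_b .\tag{3}$$

Take $S=\{a:u_a>1\}$. By (3), a hyperlink with $\mathcal M_e\not\subset S$ sends all its capacity outside $S$, and the other hyperlinks send nothing there. The cut at $S$ therefore equals $V(\phi)$. Hence a balanced allocation has $V(\phi)=\mathcal I^*$.

### 3.3 Prediction with an Unknown Embedding

With known parameters, the risk $v_a$ is attained by the posterior mean of $Y_a$. With unknown parameters, we reveal each missing pair independently with a small probability $\zeta$ to form a validation set. For every parameter value in a finite net, we compute the posterior means given $(Y_O,\mathcal Y)$. We then use the value with the smallest validation Brier score.

## 4 Theoretical Results

We use the following condition.

**(A1)** For a constant $B$, the ratios $p_{1e}/p_{0e}$ and $(1-p_{1e})/(1-p_{0e})$ lie in $[1/B,B]$.

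It holds whenever the conditional hyperlink probabilities stay away from 0 and 1, and it does not require $\rho_e$ to be small. We begin with bounds whose proofs are standard.

**Theorem 4.1.** *For all parameters and designs,*

$$\mathcal I\le\mathcal I^*,\qquad R_a\ge\exp\Big(-\theta_a^{-1}\sum_{e\supset a}c_e\Big).$$

*If $m=3$, (A1) holds and all pairwise probabilities lie in a fixed compact subset of $(0,1)$, then also $R_a\le\exp(-c\sum_{e\supset a}c_e)$ for a constant $c>0$.*

Suppose that $m=3$, that $\rho_e\equiv\rho$ and that all probabilities stay away from 0 and 1. A pair lying in $C_0$ observed triples then has $\log(1/R_a)\asymp C_0\rho^2$, so its risk decreases gradually. The next two theorems show that the behavior is different when cliques are rare.

To control overlap, define for $z\ge1$

$$\Gamma(z)=\max_{e}\max_{a\in\mathcal M_e}\ \frac{\theta_a}{h_a}\sum_{f\supset a,\ |e\cap f|\ge3}z^{|e\cap f|-2}\,\frac{c_f}{\pi_{e\cap f}} .$$

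Since $c_f/\pi_{e\cap f}=D_fP(\Delta_f=1\mid\Delta_e=1)$, this measures the evidence about $a$ from hyperlinks that share a third node with a given clique. To measure the distance from a zero–one law, define

$$\operatorname{Dev}(\phi)=\sum_ah_a\,\min(|u_a-1|,1)\,\big|R_a-\mathbf 1\{u_a<1\}\big| .$$

**Theorem 4.2 (sparse networks).** *Assume (A1) and $\theta_a\le\bar\theta\le1/2$ for all missing pairs. Put $\varepsilon=\{\log(1/\bar\theta)\}^{-1/2}+\Gamma(1)^{1/2}$. For every design and every allocation $\phi$,*

$$\mathcal I^*-C\varepsilon H\le\mathcal I\le\mathcal I^*,\qquad \operatorname{Dev}(\phi)\le C\varepsilon H+2\{\mathcal I^*-V(\phi)\},$$

*where $C$ depends only on $B$. If $m=3$, the term $\Gamma(1)^{1/2}$ can be omitted from $\varepsilon$.*

Take $\phi$ balanced, let $\varepsilon\to0$, and fix $t>0$. Outside a set carrying a vanishing share of $H$, pairs with $u_a\ge1+t$ have $R_a\to0$, and pairs with $u_a\le1-t$ have $R_a\to1$. The load of a pair depends on the whole design, because a hyperlink directs its capacity away from pairs that are well supplied by others.

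In a dense network, a zero–one law requires more. It holds when hyperlinks can spread their capacity over many pairs, which is possible at the growing orders that [1] allows.

**Theorem 4.3 (dense networks).** *Consider a sequence of problems satisfying (A1), in which the $\theta_a$ for $a\in\mathcal M$ lie in a fixed compact subset of $(0,1)$. Suppose that $\Gamma(z)\to0$ for every fixed $z$, and that there are allocations with*

$$V(\phi)=\mathcal I^*-o(H),\qquad \sum_ec_e\max_a\phi_{ea}=o(H).\tag{4}$$

*Then $\mathcal I=\mathcal I^*-o(H)$ and $\operatorname{Dev}(\phi)=o(H)$.*

These limits can be reached without knowing the embedding.

**Proposition 4.4.** *Assume (1) with fixed $r$ and $\rho_e\equiv\rho$. Suppose that, for a known constant $C$, we have $\|Z\|_\infty\le C$, $|\beta|\le C$, and $\theta_a,p_{0e},p_{1e}\in[N^{-Cm},1-N^{-Cm}]$. Let $\zeta\to0$ with $\zeta L_0/(Nm\log N)\to\infty$. For a suitable net, the predictor of Section 3.3 has total risk at most $\sum_av_a+o(L_0)$ on the unrevealed pairs. If Theorem 4.2 or 4.3 gives $\operatorname{Dev}(\phi)=o(H)$, this conclusion continues to hold in probability after the validation set is revealed.*

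**Remark 4.1.** Augmented hyperlink statuses are functions of the data, so all our lower bounds on risk apply to the augmented method of [1]. Its candidate pool consists of hyperlinks whose pairs are all observed. These do not enter (2): once the parameters are known, even their true statuses say nothing about the missing links.

## 5 Explicit Thresholds

Let $\bar R$ be the average of $R_a$ over $\mathcal M$. We call $\tau^*$ the *threshold* for a parameter $\tau$ if $\bar R\to1$ for $\tau<\tau^*$ and $\bar R\to0$ for $\tau>\tau^*$.

### 5.1 Study 1: Observation Dependency in a Sparse Network

Fix $m$ and assume (A1). Let $\theta_a\equiv\theta\to0$, $p_{0e}\equiv p_0$, $p_{1e}\equiv p_1$ and $|O|/n\to\kappa\in[0,1)$. With $n_2$ the expected number of observed hyperlink statuses, suppose that

$$\frac{n_2\,\theta^k\,\mathrm{kl}(p_1\|p_0)}{n\,h(\theta)}\to\tau\in(0,\infty).$$

For a uniformly random triple $(i,j,l)$ of distinct nodes, let $\rho_{obs}$ be the correlation between the events $\{ij,il\in O\}$ and $\{jl\in O\}$.

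**Corollary 5.1.** *In (a)–(c), let $w_e$ be constant.*

*(a) If pairs are observed independently with probability $\kappa$, the threshold is $(1-\kappa)/(1-\kappa^k)$, with convergence in probability.*

*(b) For every $O$, $\bar R\to0$ when $\tau>(1-\kappa)/(1-\kappa^{m/2})$. This value is the threshold when $O$ consists of all pairs within a subset of the nodes.*

*(c) Let $m=3$, $\kappa>0$ and $\rho_{obs}\to\varrho>0$. Then $\liminf\bar R>0$ whenever*

$$\tau<\frac{1-\kappa}{1-\kappa^3-\varrho\,\kappa^{3/2}(1-\kappa)} .$$

*(d) Let $m=3$. Every design has $\liminf\bar R>0$ when $\tau<1-\kappa$. The threshold equals $1-\kappa$ for any design that samples only triples with exactly one missing pair and gives all missing pairs the same expected number of observed triples. For such a design with known parameters, the optimal predictor is computable in linear time.*

For example, take $m=3$ and $\kappa=1/2$. The threshold is $1/2$ for the design in (d), $4/7$ for independent missingness, and about $0.773$ when a subnetwork is observed completely. A larger $\rho_{obs}$ enlarges the augmentation pool of [1]. Parts (a) and (c) show that, under uniform sampling, a positive $\rho_{obs}$ also makes complete prediction strictly more expensive than under independent missingness.

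### 5.2 Study 2: Large Hyperlinks in a Dense Network

**Corollary 5.2.** *Assume (A1), with all pairwise probabilities in a fixed interval $[\theta_-,\theta_+]\subset(0,1)$. Let $m\to\infty$ with $N\theta_-^{(m+1)/2}/m^4\to\infty$, and let $\liminf|\mathcal M|/n>0$. Suppose that all $m$-sets have the same capacity $c$, and that $\binom Nmc/H\to\tau\in(0,\infty)$. Then the threshold is $1$ for every missing pattern.*

Consider the original model of [1] with $Z=0$, a fixed $\rho\in(0,1/2)$ and uniform sampling. If $m\to\infty$ and $m\le(2-t)\log_2N$ for a fixed $t>0$, the transition occurs at

$$n_2=(1+o(1))\,\frac{|\mathcal M|\,2^{k}\log2}{\mathrm{kl}(\frac12+\rho\,\|\,\frac12)} .$$

Below this sample size a perfect embedding is asymptotically optimal, with Brier score $1/4$. Above it the optimal score tends to zero. The constant 2 in the range of $m$ cannot be increased, since larger cliques are absent with high probability.

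## 6 Discussion

In the two regimes above, a minimum cut determines how much clique-dependent hyperlinks add to a perfect embedding, and the loads determine where they add it. Three questions remain. For dense networks with $m=3$, we determine $\log(1/R_a)$ only up to constant factors. Outside Corollary 5.1(d), we give no efficient predictor that attains the limit, although the balanced loads are easy to compute. Finally, (A1) excludes models in which hyperlinks on non-cliques are far rarer than hyperlinks on cliques.

## Supplementary Materials

Let $\mathsf E_j$ denote expectation over $\mathcal Y_e$ given $\Delta_e=j$. Let $\ell_e$ be the likelihood ratio of $\mathcal Y_e$ for $\Delta_e=1$ against $\Delta_e=0$, so that $\mathsf E_0\ell_e=1$ and $\mathsf E_1\log\ell_e=D_e$. Write $\Delta_{e,a}$ for the product of $Y_b$ over all pairs $b\subset e$ other than $a$.

Under (A1), $\ell_e\in[1/B,B]$, and hence

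$$D_e=\mathsf E_0(\ell_e\log\ell_e-\ell_e+1)\asymp\mathsf E_0(\ell_e-1)^2 .$$

Jensen's inequality and Taylor expansion at $\ell_e=1$, with $\mathsf E_1\ell_e^t=\mathsf E_0\ell_e^{1+t}$, give

$$\mathsf E_0\ell_e^t\le1\ \ (0\le t\le1),\qquad \mathsf E_1\log^2\ell_e\le CD_e,\qquad \log\mathsf E_1\ell_e^t\le C_s\,tD_e\ \ (0\le t\le s).\tag{5}$$

### S.1 Proof of Theorem 4.1

For $S\subset\mathcal M$ we have $\mathcal I\le\sum_{a\in S}h_a+I(Y;\mathcal Y\mid Y_O,Y_S)$. The last term is at most the expected relative entropy of the law of $\mathcal Y$ given $Y$ with respect to any law determined by $(Y_O,Y_S)$. Choose the product law that uses the true $\Delta_e$ when $\mathcal M_e\subset S$, and uses $\Delta_e=0$ otherwise. This gives the cut in (2).

Let $Q_0,Q_1$ be the laws of some data given $Y_a=0,1$. The relative Bayes risk from those data is the middle term of

$$\Big(\sum\sqrt{Q_0Q_1}\Big)^2\le\sum\frac{Q_0Q_1}{\theta_aQ_1+(1-\theta_a)Q_0}\le\sum Q_0^{\theta_a}Q_1^{1-\theta_a}.$$

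The two inequalities are Cauchy–Schwarz and the weighted arithmetic–geometric mean inequality.

For the lower bound, reveal all other pairs. Since $\mathsf E_1\ell_e^{-1/2}\ge e^{-D_e/2}$, we get $R_a\ge E\exp(-\sum_{e\supset a}\Delta_{e,a}D_e)$. Jensen's inequality gives the stated bound.

For the upper bound, use only the records of the triples containing $a$. They are independent given $Y_a$, so

$$R_a\le\prod_{e\supset a}\mathsf E_0\{1+(\pi_e/\theta_a)(\ell_e-1)\}^{1-\theta_a}.$$

By strong concavity of the power on $[1/B,B]$, each factor is at most $1-cD_e\le e^{-c\,c_e}$. ∎

### S.2 From Allocations to Information

Draw $Y'$ from the posterior law of $Y$ given $(Y_O,\mathcal Y)$, conditionally independently of $Y$. Primes mark quantities computed from $Y'$. The joint law is symmetric in $Y$ and $Y'$, and

$$P(Y_a\ne Y_a')=2v_a,\qquad \operatorname{Cov}(Y_a,Y_a')=\theta_a(1-\theta_a)-v_a .\tag{6}$$

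By conditional independence and the chain rule,

$$\mathcal I=I(Y';Y,\mathcal Y\mid Y_O)=I(Y;Y'\mid Y_O)+I(Y';\mathcal Y\mid Y).\tag{7}$$

Let $W$ be independent of everything, and let $\omega_e\ge0$ be bounded functions of $(Y,Y',W)$. We use the Donsker–Varadhan inequality $E_Pg\le\mathrm{KL}(P\|Q)+\log E_Qe^g$ conditionally on $(Y,Y',W)$, with $Q$ the product law of $\mathcal Y$ given $Y$. It yields

$$E\sum_e\omega_e\log\ell_e\le I(Y';\mathcal Y\mid Y)+E\sum_e\log\mathsf E_{\Delta_e}\ell_e^{\omega_e},\tag{8}$$

where $\omega_e$ is held fixed in the inner expectation.

Fix an allocation $\phi$. Put $\bar u_a=\min(u_a,2)$ and $\psi_{ea}=\phi_{ea}\bar u_a/u_a$, with $\psi_{ea}=0$ if $u_a=0$. Then $\sum_e\psi_{ea}c_e=\bar u_ah_a\le2h_a$. Since $E\Delta_{e,a}\Delta_{f,a}=\pi_e\pi_f/(\theta_a\pi_{e\cap f})$, the definition of $\Gamma$ gives

$$\sum_{e,f\supset a,\ |e\cap f|\ge3}z^{|e\cap f|-2}\psi_{ea}\psi_{fa}D_eD_f\,E\Delta_{e,a}\Delta_{f,a}\le2\Gamma(z)h_a^2/\theta_a^2 .\tag{9}$$

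**Lemma S.1.** *Assume (A1). Let $U_a\in\{0,1\}$ be functions of $(Y,Y',W)$, and put $g_e=\sum_a\psi_{ea}(1-U_a)\in[0,1]$. Then*

$$\mathcal I\ge I(Y;Y'\mid Y_O)+\sum_a\bar u_ah_a\,P(U_a=0\mid Y_a'=1)-K_1-K_2,$$

*where*

$$K_1=E\sum_eg_e\Delta_e\Delta_e'\log\ell_e,\qquad K_2=C\Big(\sum_a\theta_a\Big)^{1/2}\Big(\sum_{e,a}\psi_{ea}^2c_e\Big)^{1/2}+\sqrt{2\Gamma(1)}\,H .$$

*Proof.* Take $\omega_e=g_e\Delta_e'(1-\Delta_e)$ in (8). This weight vanishes unless $\Delta_e=0$, so the last sum in (8) is nonpositive by (5). With $G_a=\sum_{e\supset a}\psi_{ea}\Delta_e'\log\ell_e$, we obtain

$$I(Y';\mathcal Y\mid Y)\ge\sum_aE(1-U_a)G_a-K_1 .\tag{10}$$

Now $(Y',\mathcal Y)$ has the same law as $(Y,\mathcal Y)$. We have $G_a=0$ when $Y_a'=0$, and $E(G_a\mid Y_a'=1)=\bar u_ah_a/\theta_a$. Decompose the variance by conditioning on $Y'$. The records are then independent, and $\Delta'_{e,a}$ is independent of $\Delta'_{f,a}$ when $e\cap f=a$. So (5) and (9) give

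$$\operatorname{Var}(G_a\mid Y_a'=1)\le\frac C{\theta_a}\sum_e\psi_{ea}^2c_e+\frac{2\Gamma(1)h_a^2}{\theta_a^2}.$$

Multiply the square root of this bound by $\theta_a$, sum over $a$ and apply Cauchy–Schwarz. This gives

$$\sum_aE\big|G_a-Y_a'\bar u_ah_a/\theta_a\big|\le K_2 .$$

Substitute this into (10) and use (7). ∎

Both proofs below use the following identity, valid for any numbers $x_a$:

$$\sum_ah_a\{x_a+(1-x_a)\bar u_a\}=V(\phi)+\Lambda,\qquad \Lambda=\sum_ah_a\{x_a(1-u_a)_++(1-x_a)(\bar u_a-1)_+\}.\tag{11}$$

They also use the inequality $I(Y_{\mathcal M};T)\ge\sum_aI(Y_a;T)$, which holds for any $T$ because the $Y_a$ are independent.

### S.3 Proof of Theorem 4.2

Take $U_a=Y_a$ and $x_a=P(Y_a=1\mid Y_a'=1)$. Then $g_e\Delta_e=0$, so $K_1=0$. We have $\sum_a\theta_a\le H/\log(1/\bar\theta)$ and $\sum_{e,a}\psi_{ea}^2c_e\le2H$, so $K_2\le C\varepsilon H$.

Since $Y_{\mathcal M}$ is independent of $Y_O$, we have $I(Y;Y'\mid Y_O)\ge\sum_aI(Y_a;Y_a')$. Using $h_a\le\theta_a\log(1/\theta_a)+\theta_a$,

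$$I(Y_a;Y_a')\ge\theta_a\,\mathrm{kl}(x_a\|\theta_a)\ge\theta_a\{x_a\log(1/\theta_a)-\log2\}\ge x_ah_a-2\theta_a .$$

Lemma S.1, (11) and Theorem 4.1 now give

$$\mathcal I^*\ge\mathcal I\ge V(\phi)+\Lambda-C\varepsilon H .$$

As $\Lambda\ge0$, taking $\phi$ balanced proves the first claim.

By (6), $R_a=(1-x_a)/(1-\theta_a)$. Hence $1-R_a\le x_a$ and $R_a\le2(1-x_a)$. It follows that $\operatorname{Dev}(\phi)\le2\Lambda$, which proves the second claim.

If $m=3$, only $f=e$ contributes to $\Gamma$. Thus $\Gamma(1)=\max\theta_aD_e/h_a\le\log B/\log(1/\bar\theta)$. ∎

### S.4 Proof of Theorem 4.3

Here $H\asymp|\mathcal M|$, and constants may depend on the range of the $\theta_a$. Condition (4) and $\Gamma(1)\to0$ give $K_2=o(H)$. Fix $\eta\in(0,1)$ and $s\ge1$.

**Step 1: a set with a short description.** Let $W$ contain each node independently with probability $\eta$. Define

$$A_a=\sum_{e\supset a}\psi_{ea}D_e\Delta_{e,a}\Delta'_{e,a},\qquad
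\hat A_a=\sum_{e\supset a}\psi_{ea}D_e\Delta_{e,a}\Delta'_{e,a}\frac{\mathbf 1\{e\setminus a\subset W\}}{\eta^{m-2}} .$$

The normalized indicators have mean one. Their covariance for $e$ and $f$ is $\eta^{2-|e\cap f|}-1$, which vanishes when $e\cap f=a$. Therefore (9) gives

$$\max_aE(\hat A_a-A_a)^2\le C\,\Gamma(1/\eta)\to0 .\tag{12}$$

Put $U_a=\mathbf 1\{\hat A_a\ge\eta\}$, $x_a=P(U_a=1)$ and $J_a=I(Y_a;Y_a',U_a)$.

Let $T$ list the products $Y_bY_b'$ over the missing pairs $b$ that meet $W$. If $e\setminus a\subset W$, every pair of $e$ other than $a$ meets $W$. So all the $U_a$ are determined by $(T,W,Y_O)$. Moreover, $\mathrm{Ent}(T\mid W,Y_O)\le2\eta|\mathcal M|$, and $(W,Y_O)$ is independent of $Y_{\mathcal M}$. Hence

$$I(Y;Y'\mid Y_O)\ge I(Y_{\mathcal M};Y',T,W,Y_O)-2\eta|\mathcal M|\ge\sum_aJ_a-2\eta|\mathcal M|,\tag{13}$$

and

$$\sum_aI(Y_a;U_a)\le I(Y_{\mathcal M};T,W,Y_O)\le2\eta|\mathcal M| .$$

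Pinsker's inequality, Cauchy–Schwarz and symmetry turn the last bound into

$$\sum_a|\operatorname{Cov}(Y_a,U_a)|=\sum_a|\operatorname{Cov}(Y_a',U_a)|\le\sqrt\eta\,|\mathcal M| .\tag{14}$$

**Step 2: the two graphs nearly agree on this set.** Suppose that $Y_a(1-Y_a')\Delta_{e,a}\Delta'_{e,a}=1$. Then $e$ is a clique of $Y$, and $a$ is its only pair absent from $Y'$. For each $e$ this happens for at most one $a$. By (4),

$$E\sum_aY_a(1-Y_a')A_a\le\sum_ec_e\max_a\psi_{ea}=o(H).$$

The same holds with $Y$ and $Y'$ exchanged. Put $q_a=P(U_a=1,\ Y_a\ne Y_a')$. If $U_a=1$, then $A_a\ge\eta/2$ or $|\hat A_a-A_a|>\eta/2$. Markov's inequality and (12) give $\sum_aq_a=o(H)$.

**Step 3: agreement costs the full entropy.** Splitting according to $U_a$,

$$\begin{aligned}\mathrm{Ent}(Y_a\mid Y_a',U_a)&\le h(q_a)+(1-x_a)\,h\big(P(Y_a=1\mid U_a=0)\big)\\&\le h(q_a)+(1-x_a)h_a+C|\operatorname{Cov}(Y_a,U_a)| .\end{aligned}$$

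The second line bounds $h$ by its tangent at $\theta_a$. Concavity and Step 2 give $\sum_ah(q_a)=o(H)$. With (14), we conclude that

$$\sum_a(x_ah_a-J_a)_+\le C\sqrt\eta\,H+o(H).\tag{15}$$

**Step 4: common cliques contribute little elsewhere.** By the definition of $U_a$ and (12),

$$E\sum_eg_e\Delta_e\Delta_e'D_e\le\sum_aE(1-U_a)A_a\le\eta|\mathcal M|+o(H).$$

Apply (8) with $\omega_e=s\,g_e\Delta_e\Delta_e'$. Using (5) and $I(Y';\mathcal Y\mid Y)\le H$, we get

$$K_1\le H/s+C_s\eta H+o(H).\tag{16}$$

**Step 5: conclusion.** By a diagonal argument, let $s\to\infty$ and $\eta\to0$ so that $C_s\eta\to0$, slowly enough that all the $o(H)$ terms above remain $o(H)$. By (14), replacing $P(U_a=0\mid Y_a'=1)$ by $1-x_a$ in Lemma S.1 costs $o(H)$. Then (11), (13) and (16) give

$$\mathcal I\ge V(\phi)+\Lambda+\sum_a(J_a-x_ah_a)-o(H).$$

Compare this with $\mathcal I\le\mathcal I^*=V(\phi)+o(H)$ and use (15). It follows that

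$$\mathcal I=\mathcal I^*-o(H),\qquad\Lambda=o(H),\qquad\sum_a|J_a-x_ah_a|=o(H).$$

By (6), $2v_a\le q_a+1-x_a$. So the pairs with $u_a\ge1$ contribute $o(H)$ to $\operatorname{Dev}(\phi)$.

For the remaining pairs, the last display gives $\sum_a(1-u_a)_+J_a=o(H)$. By (6) and Pinsker's inequality, $1-R_a\le C\sqrt{J_a}$. Cauchy–Schwarz shows that these pairs also contribute $o(H)$. ∎

### S.5 Proof of Proposition 4.4

The assumptions imply $|\alpha|=O(m\log N)$. The log-likelihood of $(Y,\mathcal Y)$ has at most $2N^m$ terms that depend on $(Z,\alpha,\beta,\rho)$. By (1) and the bounds on the probabilities, each term is $N^{O(m)}$-Lipschitz on the admissible parameter set.

Take a net $\mathcal N$ in that set with mesh $N^{-C'm}$, for a large constant $C'$. Then $\log|\mathcal N|=O(Nm\log N)$. Some point $\nu_0\in\mathcal N$ gives posterior means within $O(1/N)$ of the true ones, for all data.

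Let $L(\nu)$ be the Brier loss of net point $\nu$ on $\mathcal M$, and $\tilde L(\nu)$ its loss on the validation set. By orthogonality, $EL(\nu_0)\le\sum_av_a+O(1)$. Given $(Y,\mathcal Y)$, each $\tilde L(\nu)$ is a sum of independent variables in $[0,1]$ with total mean $\zeta L(\nu)$. For $t\in(0,1]$ it follows that

$$E\exp\{(1-e^{-t})\zeta L(\nu)-t\tilde L(\nu)\}\le1 .$$

The expected maximum of the exponent over $\mathcal N$ is therefore at most $\log|\mathcal N|$. The selected point $\hat\nu$ satisfies $\tilde L(\hat\nu)\le\tilde L(\nu_0)$, so

$$EL(\hat\nu)\le(1+t)EL(\nu_0)+\frac{2\log|\mathcal N|}{t\zeta}.$$

Letting $t\to0$ slowly proves the first claim.

The validation pairs have total entropy $o(H)$ in probability. Removing them from $\mathcal M$ reduces $V(\phi)$ by at most this amount and leaves the other loads unchanged. It increases none of $\mathcal I^*$, $\Gamma$ and the sum in (4). The same theorem therefore applies to the reduced problem. ∎

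### S.6 Proofs of Corollaries 5.1 and 5.2

We first bound the overlap. Suppose that all capacities equal $c$, that all pairwise probabilities are at least $\theta_-$, and that $\binom Nmc=O(n\min_ah_a)$. Then $\sum_{f\supset a}c_f/h_a=O(k)$.

A uniformly chosen $f\supset a$ shares $j$ further nodes with a given $e\supset a$ with probability at most $(m^2/N)^j$. In that case $\theta_a/\pi_{e\cap f}\le\theta_-^{-j(j+3)/2}\le\theta_-^{-j(m+1)/2}$. Hence

$$\Gamma(z)\le Ck\sum_{j\ge1}\Big(\frac{zm^2}{N\theta_-^{(m+1)/2}}\Big)^j .\tag{17}$$

**Proof of Corollary 5.1.** In (a)–(c), the conditions $w_e\le1$, $\tau>0$ and (A1) force $N^{m-2}\theta^{k-1}\ge c'\log(1/\theta)$ for some $c'>0$. Since $k-1=(m-2)(m+1)/2$, (17) gives $\Gamma(1)\to0$. Thus Theorem 4.2 applies with $\varepsilon\to0$ in all four parts.

By Markov's inequality, $\liminf\bar R>0$ whenever the average balanced load has upper limit below one. For a graph $G$, let $t_m(G)$ be the fraction of $m$-sets that are cliques of $G$. Under uniform sampling, the average balanced load is

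$$\tau\,\frac{1-t_m(O)}{1-\kappa}+o(1).\tag{18}$$

(a) Use $\phi_{ea}=1/|\mathcal M_e|$. Given that $a$ is missing, $|\mathcal M_e|-1$ is binomial with parameters $k-1$ and $1-\kappa$. So $1/|\mathcal M_e|$ has mean $(1-\kappa^k)/\{k(1-\kappa)\}$. Its average over $e\supset a$ has variance $O(1/N)$, because terms with $e\cap f=a$ are independent. Thus $u_a\to\tau(1-\kappa^k)/(1-\kappa)$ in mean square. Since $\mathcal I^*\le\min(H,\sum_ah_au_a)$, we have $\mathcal I^*-V(\phi)=o(H)$ in probability. Theorem 4.2 gives the threshold.

(b) Lovász's form of the Kruskal–Katona theorem [18] states that $\binom xm$ distinct $m$-sets, for real $x\ge m$, cover at least $\binom x2$ pairs. Since $(x-i)/(N-i)$ is nonincreasing in $i$ for $x\le N$, a graph $G$ of edge density $d$ has $t_m(G)\le d^{m/2}$.

Let $G$ be the complement of the set of missing pairs with the smallest balanced load. Then $G\supset O$. By (3), those pairs receive the whole capacity of every hyperlink that is not a clique of $G$. The function $(1-d^{m/2})/(1-d)$ is increasing, so

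$$\min_au_a=(\tau+o(1))\frac{1-t_m(G)}{1-d}\ge\tau\,\frac{1-\kappa^{m/2}}{1-\kappa}-o(1).$$

This proves the first claim. If $O$ is a complete graph on a subset of the nodes, then $t_m(O)\to\kappa^{m/2}$. The average (18) then matches this lower bound, so the loads converge in mean to that value.

(c) Let $t_2=P(ij,il\in O)$. Convexity applied to the degrees gives $\kappa^2-o(1)\le t_2\le\kappa+o(1)$. By the definition of $\rho_{obs}$,

$$t_3(O)=\kappa t_2+\varrho\sqrt{t_2(1-t_2)\kappa(1-\kappa)}+o(1)\ge\kappa^3+\varrho\,\kappa^{3/2}(1-\kappa)-o(1).$$

Now apply (18).

(d) For any design the average load is at most $\tau/(1-\kappa)+o(1)$. For the stated design, every balanced load equals this value. Given $Y_O$, each record then depends on only one missing pair. The posterior therefore factorizes, and the posterior odds of $Y_a=1$ are

$$\frac{\theta_a}{1-\theta_a}\prod_{e\supset a:\ \Delta_{e,a}=1}\ell_e .$$

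One pass through the data computes all these odds. ∎

**Proof of Corollary 5.2.** By (17), $\Gamma(z)\to0$ for every fixed $z$. Put $H_e=\sum_{b\in\mathcal M_e}h_b$ and $\phi_{ea}=h_a/H_e$.

For a uniformly chosen $e\supset a$, we have $EH_e\le2m+kH/n$. Since $H\asymp n$ and $k/m\to\infty$, Jensen's inequality gives, uniformly in $a$,

$$u_a\ge\frac{(k/n)\binom Nmc}{2m+kH/n}=\tau-o(1).$$

Also $\sum_ah_au_a\le(\tau+o(1))H$. Therefore $\sum_ah_a|u_a-\tau|=o(H)$. As $\mathcal I^*\le\min\{H,\binom Nmc\}$, the first condition in (4) holds.

For a uniformly chosen $m$-set $e$, the count $|\mathcal M_e|$ has mean of order $m^2$. Its variance is $O(m^3+m^4/N)=O(m^3)$, because the indicators for disjoint pairs of positions have covariance $O(1/N)$. Hence $|\mathcal M_e|\to\infty$ in probability. Since $\max_a\phi_{ea}\le\min(1,C/|\mathcal M_e|)$, the second condition in (4) holds. Theorem 4.3 completes the proof. ∎
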